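# A Short Proof of the Cascade Criterion for Weak Resilience with Scalar Interaction Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Sadamoto, Sandberg, Besselink, Ishizaki, Imura and Johansson on two controllable and observable linear subsystems coupled by scalar signals. The theorem states that such a network is stable under all locally stabilizing controllers, or *weakly resilient*, exactly when it is a cascade. For a network that is not a cascade, we first write down an exponentially growing trajectory. We then fit a locally stabilizing controller to each subsystem's part of it by solving linear equations. The only control-theoretic result used is pole assignment. Under the same assumptions, the argument shows that a network of any finite size is weakly resilient exactly when its interconnection graph is acyclic. Finally, we illustrate the construction and show by an example that the scalar assumption cannot be dropped.

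## I. Introduction

Large engineered systems such as power grids are regulated by many local controllers, any of which may be retuned, misconfigured or attacked. Resilient control [1] asks what can still be guaranteed after such changes. A basic question is whether a network stays stable as long as each controller stabilizes its own subsystem in isolation.

In [2], the authors have constructed a supervisory compensator that enforces this property. In [3], Sadamoto et al. have named the property weak resilience. They have shown that, for two controllable and observable subsystems with scalar signals, it holds only for cascades. Their proof combines the Youla parametrization, the Nyquist theorem, continuity of roots and all-pass interpolation. It then uses a lemma on transfer functions that vanish under every stabilizing state feedback, and ends with a nested case analysis. We know of no other proof of this theorem.

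Related necessary conditions have been obtained for retrofit control in [4], [5]. There, the environment of a subsystem ranges over all systems that form a stable loop with it, whereas here the neighboring subsystem is fixed and only its controller varies. The necessity proof in [5] is also carried out in the frequency domain, using coprime factorization, the Nyquist criterion and the construction behind the small-gain theorem.

This paper proves the theorem of [3] by choosing the unstable trajectory first and the controllers afterwards. Controllability lets each subsystem answer the incoming signal $e^{\lambda t}$, for a suitable real $\lambda>0$, with the same outgoing signal. Observability ensures that a local observer has a nonzero residual along this motion. A constant gain on the residual can therefore supply the required input, and this gain has no effect on local stability. The same argument treats any finite number of subsystems with scalar interaction outputs, a generalization left open in [3].

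Two ingredients are classical. Our controller is the observer-based Youla controller [6, Ch. 12] with a constant parameter, although we do not need the parametrization theorem. Destabilizing a loop by making its gain equal to one at a single point is the idea behind the converse small-gain theorem [6, Ch. 9], and it is also used in [3], [5]. The simplification comes from taking this point on the positive real axis and fixing the trajectory in advance. No closed-loop transfer function, stability criterion or case analysis is then needed.

The remaining sections are arranged as follows. Section II recalls weak resilience and states the theorem, whose complete proof is the Appendix. Section III treats larger networks. Section IV gives two examples, and Section V concludes.

**Notation:** All matrices and vectors are real, and $I$ is the identity matrix. A square matrix is Hurwitz if all its eigenvalues have negative real part. A closed-loop system is stable if its state matrix is Hurwitz. A bar marks a constant amplitude, as in $x(t)=\bar x e^{\lambda t}$.

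## II. Weak Resilience of Two Coupled Subsystems

### A. Definition of Weak Resilience

We adopt the setting of [3]. For $\{i,j\}=\{1,2\}$, consider

$$
\Sigma_i:\ \left\{\begin{aligned}
\dot x_i&=A_ix_i+J_iz_j+B_iu_i\\
z_i&=S_ix_i\\
y_i&=C_ix_i+D_iz_j,
\end{aligned}\right. \tag{1}
$$

with state $x_i$, interaction output $z_i$, control input $u_i$ and measurement $y_i$. Let $\Sigma$ be the network formed by $\Sigma_1$ and $\Sigma_2$.

A local controller $\kappa_i:y_i\mapsto u_i$ is a proper finite-dimensional linear time-invariant system. The overall closed loop is written $(\Sigma,\{\kappa_i\})$. The local closed loop $(\Sigma_i,\kappa_i)$ consists of $\kappa_i$ and (1) with $z_j=0$. These loops are well posed, because no control input feeds directly through to a measurement.

**Definition 1** ([3]). Let $\mathcal K_i$ be the set of controllers $\kappa_i$ for which $(\Sigma_i,\kappa_i)$ is stable. We call $\Sigma$ *weakly resilient* if every choice of controllers $\kappa_i\in\mathcal K_i$ makes $(\Sigma,\{\kappa_i\})$ stable.

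### B. Characterization of Weak Resilience

The following is Theorem 1 of [3], except that $u_i$ and $y_i$ are allowed to be vectors.

**Theorem 1.** *For $i=1,2$, let $z_i$ be scalar, $(A_i,B_i)$ controllable and $(A_i,C_i)$ observable. Then $\Sigma$ is weakly resilient if and only if it is a cascade, that is,*

$$
J_iS_j=0\quad\text{and}\quad D_iS_j=0 \tag{2}
$$

*for $(i,j)=(1,2)$ or for $(i,j)=(2,1)$.*

*Proof.* The proof is given in the Appendix. ∎

The proof does not use the standing assumption of [3] that some pair of controllers stabilizes $\Sigma$. It also shows that, if $\Sigma$ is not a cascade, locally stabilizing controllers can place an overall closed-loop eigenvalue at any $\lambda>0$ outside a finite set.

## III. Extension to Larger Networks

In this section, we replace (1) by

$$
\Sigma_i:\ \left\{\begin{aligned}
\dot x_i&=A_ix_i+\textstyle\sum_{j\ne i}J_{ij}z_j+B_iu_i\\
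z_i&=S_ix_i\\
y_i&=C_ix_i+\textstyle\sum_{j\ne i}D_{ij}z_j
\end{aligned}\right. \tag{3}
$$

for $i=1,\dots,N$. Definition 1 carries over, with all $z_j$, $j\neq i$, set to zero in the $i$-th local loop. The *interconnection graph* has an edge $j\to i$ whenever $J_{ij}S_j\ne0$ or $D_{ij}S_j\ne0$. For scalar $z_j$, this means that $S_j\neq0$ and $(J_{ij},D_{ij})\ne(0,0)$.

The next result reuses Step 1 and Lemma 1 of the Appendix. It is not needed for Theorem 1.

**Proposition 1.** *In (3), let every $z_i$ be scalar, every $(A_i,B_i)$ controllable and every $(A_i,C_i)$ observable. Then the network is weakly resilient if and only if its interconnection graph has no directed cycle.*

*Proof.* If there is no cycle, a topological ordering makes the overall state matrix block triangular, with the local closed-loop matrices on the diagonal. This gives sufficiency.

Suppose there is a cycle. Let $\mathcal V$ be the set of nodes on it or reachable from it, and let $\mathcal V_0:=\{j\in\mathcal V: S_j\ne0\}$. Every node of $\mathcal V$ receives an edge from $\mathcal V_0$, and no edge leaves $\mathcal V$.

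As in Step 1 of the Appendix, there is $\lambda>0$ such that every $R_i:=(\lambda I-A_i)^{-1}$ exists, $S_iR_iB_i\ne0$ for $i\in\mathcal V_0$, and $C_iR_iJ_{ij}+D_{ij}\ne0$ for every edge $j\to i$. Choose $\bar z\in\mathbb R^N$, supported in $\mathcal V_0$, such that

$$
\rho_i:=\sum_{j\ne i}(C_iR_iJ_{ij}+D_{ij})\bar z_j\ne0\qquad\text{for all } i\in\mathcal V .
$$

This is possible because each condition excludes a proper subspace of $\mathbb R^{\mathcal V_0}$, and finitely many proper subspaces cannot cover that space.

For $i\in\mathcal V$, choose $\bar u_i$ such that

$$
\bar x_i:=R_i\Big(\sum_{j\ne i}J_{ij}\bar z_j+B_i\bar u_i\Big)
$$

satisfies $S_i\bar x_i=\bar z_i$. For $i\in\mathcal V_0$ this is possible since $S_iR_iB_i\ne0$, and otherwise both sides are zero. The measurement amplitude $\bar y_i:=C_i\bar x_i+\sum_{j\ne i}D_{ij}\bar z_j$ satisfies $\bar y_i-C_iR_iB_i\bar u_i=\rho_i\ne0$. Hence Lemma 1 gives $\kappa_i\in\mathcal K_i$ having a solution with input $\bar y_ie^{\lambda t}$ and output $\bar u_ie^{\lambda t}$.

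For $i\notin\mathcal V$, take any $\kappa_i\in\mathcal K_i$, such as the controller (7) below with $Q=0$. This loop can remain at rest, because $J_{ij}$ and $D_{ij}$ vanish for all $j\in\mathcal V_0$.

Together, these signals form a solution of the overall closed loop with $z=\bar ze^{\lambda t}$. Since $\bar z\ne0$, the closed loop is unstable. ∎

## IV. Examples

### A. Demonstration of the Construction

Let $\dot x_i=-x_i+0.1z_j+u_i$ and $z_i=y_i=x_i$ for $\{i,j\}=\{1,2\}$. Following the Appendix with $\lambda=1$ and $F=H=0$, we obtain $\bar u_i=1.9$, $\bar y_i=1$, $\bar\xi=0.95$ and $Q=38$. The controllers are

$$
\dot\xi_i=-\xi_i+u_i,\qquad u_i=38\,(y_i-\xi_i).
$$

Each local loop has characteristic polynomial $(s+1)^2$. That of the overall loop is

$$
(s-1)(s+2.9)(s^2+2.1s+4.9),
$$

which has the prescribed root $s=1$.

### B. A Vector Interaction Signal

We next show that Theorem 1 fails if one interaction output may be two-dimensional. Let $D_1=0$, $D_2=0$, $S_2=I$ and

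$$
A_1=A_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B_1=B_2=J_2=\begin{bmatrix}0\\1\end{bmatrix},\quad
C_1=C_2=S_1=\begin{bmatrix}1&0\end{bmatrix},\quad
J_1=\begin{bmatrix}-1&0\\0&1\end{bmatrix}.
$$

Both subsystems are controllable and observable, and (2) fails in both directions. The matrix $T:=\begin{bmatrix}0&0\\1&0\end{bmatrix}$ satisfies $J_1=TA_2-A_1T$, $TB_2=TJ_2=0$ and $C_1T=S_1T=0$. Hence $\chi:=x_1-Tx_2$ obeys

$$
\dot\chi=A_1\chi+B_1u_1,\qquad z_1=S_1\chi,\qquad y_1=C_1\chi .
$$

In the coordinates $(\chi,x_2)$, the network is a cascade with the same sets $\mathcal K_i$. It is therefore weakly resilient, since the sufficiency proof in the Appendix holds for signals of any dimension.

## V. Conclusion

We have proved the cascade criterion of [3] by fitting locally stabilizing controllers to one growing trajectory. For controllable and observable subsystems with scalar interaction outputs, the same argument identifies the weakly resilient networks of any finite size as the acyclic ones. For vector interaction outputs, condition (2) remains sufficient but is not necessary, and we have not given a characterization in that case.

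## Appendix

**Proof of Theorem 1.** Group the overall state by local loops. The diagonal blocks of the overall state matrix are the local closed-loop matrices, and loop $j$ enters loop $i$ only through $J_iS_jx_j$ and $D_iS_jx_j$. Under (2) the matrix is thus block triangular, which proves sufficiency.

For necessity, suppose that $\Sigma$ is not a cascade. Then $S_i\ne0$ and $(J_i,D_i)\ne(0,0)$ for both $i$.

**Step 1: The growth rate.** For large $|s|$,

$$
S_i(sI-A_i)^{-1}B_i=\sum_{k\ge0}\frac{S_iA_i^kB_i}{s^{k+1}},\qquad
C_i(sI-A_i)^{-1}J_i+D_i=D_i+\sum_{k\ge0}\frac{C_iA_i^kJ_i}{s^{k+1}} .
$$

If the first function vanished identically, controllability would give $S_i=0$. If the second did, we would have $D_i=0$ and, by observability, $J_i=0$. Both are therefore nonzero rational functions. Hence, for all but finitely many $\lambda>0$, the matrices $R_i:=(\lambda I-A_i)^{-1}$ exist and

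$$
S_iR_iB_i\ne0,\qquad C_iR_iJ_i+D_i\ne0,\qquad i=1,2. \tag{4}
$$

Fix such a $\lambda$.

**Step 2: The trajectory.** Since $z_i$ is scalar and $S_iR_iB_i\ne0$, we can choose $\bar u_i$ such that $\bar x_i:=R_i(J_i+B_i\bar u_i)$ satisfies $S_i\bar x_i=1$. Put $\bar y_i:=C_i\bar x_i+D_i$. Then

$$
(x_i,z_i,u_i,y_i)=(\bar x_i,1,\bar u_i,\bar y_i)\,e^{\lambda t},\qquad i=1,2, \tag{5}
$$

solves (1). By (4),

$$
\bar y_i-C_iR_iB_i\bar u_i=C_iR_iJ_i+D_i\ne0. \tag{6}
$$

**Step 3: The controllers.** By (6), the isolated subsystem has no exponential solution with this input and output. The following lemma shows that some stabilizing controller then admits these signals.

**Lemma 1.** *Let $(A,B)$ be controllable and $(A,C)$ observable. Suppose that $\lambda>0$ is not an eigenvalue of $A$ and that $\bar y\ne C(\lambda I-A)^{-1}B\bar u$. Then some controller stabilizes $\dot x=Ax+Bu$, $y=Cx$, and has a solution $\bar\xi e^{\lambda t}$ with input $\bar ye^{\lambda t}$ and output $\bar ue^{\lambda t}$.*

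*Proof.* By pole assignment [7], controllability and observability provide $F$ and $H$ such that $A+BF$ and $A-HC$ are Hurwitz. For a constant matrix $Q$, consider the controller

$$
\dot\xi=A\xi+Bu+H(y-C\xi),\qquad u=F\xi+Q(y-C\xi). \tag{7}
$$

With $\tilde x:=x-\xi$, the closed loop reads

$$
\dot{\tilde x}=(A-HC)\tilde x,\qquad \dot\xi=(A+BF)\xi+(H+BQ)C\tilde x,
$$

so it is stable for every $Q$. Since $\lambda$ is not an eigenvalue of $A-HC$, there is $\bar\xi$ with

$$
\lambda\bar\xi=A\bar\xi+B\bar u+H(\bar y-C\bar\xi). \tag{8}
$$

The residual $\bar y-C\bar\xi$ is nonzero, for otherwise (8) would give $\bar y=C\bar\xi=C(\lambda I-A)^{-1}B\bar u$. We can therefore choose $Q$ such that

$$
\bar u=F\bar\xi+Q(\bar y-C\bar\xi). \tag{9}
$$

By (8) and (9), $(\xi,y,u)=(\bar\xi,\bar y,\bar u)e^{\lambda t}$ solves (7). ∎

By (6), Lemma 1 applies to each subsystem. It gives controllers $\kappa_i\in\mathcal K_i$ for which (5) extends to a solution of $(\Sigma,\{\kappa_i\})$. Along this solution $z_i=e^{\lambda t}\to\infty$, so $\Sigma$ is not weakly resilient. This proves Theorem 1. ∎

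**Remark 1.** Theorem 1 and Proposition 1 remain true if only strictly proper controllers are admitted. In (7), replace the second equation by

$$
u=F\xi+Q\eta,\qquad \dot\eta=-\eta+(\lambda+1)(y-C\xi).
$$

The local loop is block triangular in $(\tilde x,\eta,\xi)$, with diagonal blocks $A-HC$, $-I$ and $A+BF$. The exponential solution persists, with $\eta=(\bar y-C\bar\xi)e^{\lambda t}$.

**Remark 2.** One may also require the controllers to be minimal realizations. Any uncontrollable or unobservable mode of $\kappa_i\in\mathcal K_i$ is a mode of the stable local loop. Removing such modes thus preserves both local stability and the overall eigenvalue $\lambda>0$.

## References

[1] C. G. Rieger, D. Gertman, and M. McQueen, "Resilient control systems: Next generation design research," in *Proc. International Conference on Human System Interactions*, 2009, pp. 632–636.

[2] T. Sadamoto, T. Ishizaki, and J. Imura, "Hierarchical distributed control for networked linear systems," in *Proc. Conference on Decision and Control*, 2014, pp. 2447–2452.

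[3] T. Sadamoto, H. Sandberg, B. Besselink, T. Ishizaki, J. Imura, and K. H. Johansson, "Weak resilience of networked control systems," arXiv:1510.08294, 2015; also in *Proc. European Control Conference*, 2016.

[4] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, and J. Imura, "Modularity-in-design of dynamical network systems: Retrofit control approach," arXiv:1902.01625, 2019.

[5] H. Sasahara, T. Ishizaki, and J. Imura, "Parameterization of retrofit controllers," arXiv:1911.04915, 2019.

[6] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[7] W. M. Wonham, "On pole assignment in multi-input controllable linear systems," *IEEE Transactions on Automatic Control*, vol. 12, no. 6, pp. 660–665, 1967.
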